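\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\SKL}{D_{\mathrm{SKL}}}
\newcommand{\nn}{\notag}

\begin{document}

\title{On the Sample Complexity of Stable Regression\\ via a Multiscale Gibbs Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many samples a uniformly stable algorithm needs to learn an arbitrary class of bounded real-valued functions. For excess risk $\alpha$ and stability $\beta$, the answer is $\Gamma/\alpha^2+\Gamma/(\alpha\beta)$ up to logarithmic factors, where $\Gamma$ is the supremum of $\delta^2\,\fat(\delta)$ over scales $\delta\gtrsim\alpha$ and $\fat$ is the fat-shattering dimension. The upper bound holds for every Lipschitz loss, and the lower bound holds for every class under the absolute loss. Hence uniform stability certifies the minimax rate of every learnable class under that loss, up to logarithmic factors. Our algorithm is a hierarchy of Gibbs distributions, analyzed through an exact expression for the symmetrized KL divergence at one level conditioned on the levels above it. As a consequence, we also obtain the sample complexity of private prediction for classes whose dimension grows like $\delta^{-p}$ with $p\ge2$.
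\end{abstract}

\section{Introduction}

In stable learning problems, we seek a predictor that competes with the best function in a given class, subject to the constraint that replacing one training sample changes the loss at any test point by at most $\beta$. This property, called uniform stability \cite{BE02}, bounds the expected generalization error by $\beta$. It underlies analyses of gradient methods \cite{HRS16}, high-probability risk bounds \cite{FV19}, and differentially private prediction \cite{DF18}.

Several works have asked what the constraint costs. Every learnable problem has a stable learner \cite{SSSS10}, but the generic constructions run a learner on a $\beta$ fraction of the data \cite{EEP05,SSSS10,DF18} and so multiply the sample size by $1/\beta$. For binary classes of VC dimension $d$, Dagan and Feldman \cite{DF20} reduce the cost to $\tilde{\mathcal O}(d/\alpha^2+d/(\alpha\beta))$ for excess risk $\alpha$, and show that this is nearly tight. At $\beta=\alpha$, where stability alone accounts for generalization, the constraint is then almost free. To our knowledge, the corresponding question for real-valued classes has remained open. If the fat-shattering dimension grows like $\delta^{-p}$, then both approaches lose a polynomial factor for every $p>0$; see Table~\ref{tab}.

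We answer this question with a technique that Bu et al.\ \cite{Bu23} apply to meta learning. They express a loss difference of a two-level Gibbs algorithm exactly as a \emph{conditional} symmetrized KL information, bound the same difference by the square root of that information, and solve the resulting inequality. We let the levels be resolutions of a single predictor. Conditioned on the coarse levels, the part of the loss that they determine cancels from the symmetrized divergence, just as the partition function does. The fine levels can therefore run at much lower temperatures and use much more of the data.

This paper contributes the following:
\begin{itemize}
\item We construct a multiscale Gibbs algorithm for an arbitrary class and Lipschitz loss, and bound its stability through conditional symmetrized KL divergences.
\item We prove distribution-free upper and lower bounds on the sample complexity of stable regression. They agree for every class, up to logarithmic factors and a constant rescaling of $\alpha$. For $p>2$ and $\beta\le\alpha$, they agree up to constants.
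\item We improve the generic bound for private prediction with convex losses by nearly a factor $1/\alpha$, and show that the result is nearly optimal for $p\ge2$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Stable regression when $\fat(\delta)=\Theta(\delta^{-p})$, omitting logarithms}
\label{tab}
\begin{tabular}{lll}
\toprule
Method & Samples, $\beta\le\alpha$ & Rate, $\beta=\alpha$\\
\midrule
Subsampling \cite{SSSS10,DF18} & $\alpha^{-\max\{2,p\}}/\beta$ & $n^{-1/\max\{3,p+1\}}$\\
\cite{DF20} applied at scale $\alpha$ & $\alpha^{-(p+1)}/\beta$ & $n^{-1/(p+2)}$\\
Theorem~\ref{thm:upper} & $\alpha^{1-\max\{2,p\}}/\beta$ & $n^{-1/\max\{2,p\}}$\\
Lower bound, Theorem~\ref{thm:lower} & $\alpha^{1-\max\{2,p\}}/\beta$ & $n^{-1/\max\{2,p\}}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants that may change between occurrences. We write $D(P\|Q)$ for the KL divergence and $\TV(P,Q)\triangleq\sup_A|P(A)-Q(A)|$. Applying Pinsker's inequality in both directions, the symmetrized KL divergence satisfies
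\begin{equation}\label{eq:pinsker}
\SKL(P\|Q)\triangleq D(P\|Q)+D(Q\|P)\ge4\,\TV(P,Q)^2 .
\end{equation}

On a finite set $\G$, the Gibbs distribution with energy $\phi$, inverse temperature $\gamma>0$ and uniform prior is $P(w)=e^{-\gamma\phi(w)}/V$, where $V=\sum_{w}e^{-\gamma\phi(w)}$. Its entropy $\gamma\E_P[\phi]+\log V$ is at most $\log|\G|$, and $V\ge e^{-\gamma\min\phi}$. Thus
\begin{equation}\label{eq:gibbsacc}
\E_P[\phi]\le\min_{w\in\G}\phi(w)+\frac{\log|\G|}{\gamma}.
\end{equation}

Let $\F\subseteq[0,1]^{\X}$ be a nonempty class. The points $x_1,\dots,x_v$ are \emph{$\delta$-shattered} if there are $t_1,\dots,t_v$ such that, for every $\sigma\in\{\pm1\}^v$, some $f_\sigma\in\F$ satisfies
\begin{equation}\label{eq:shatter}
\sigma_j\big(f_\sigma(x_j)-t_j\big)\ge\delta,\qquad j\in[v].
\end{equation}
The fat-shattering dimension $\fat(\delta)$ is the largest such $v$. We assume that it is finite for every $\delta>0$, which is the condition for agnostic learnability under the absolute loss \cite{ABCH97,BLW96}. Our bounds are stated in terms of
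\begin{equation}
\Gamma(\alpha)\triangleq\sup_{\delta\ge\alpha}\ \delta^2\,\fat(\delta).
\end{equation}

A \emph{$\rho$-cover} of a class on a set $B\subseteq\X$ is a subset of the class that approximates each member within $\rho$, uniformly on $B$. We use the entropy bound of Rudelson and Vershynin at one fixed scale.

\begin{lemma}[{\cite[Theorem 4.4]{RV06}}]\label{lem:RV}
There are absolute constants $c_0\in(0,1/8]$ and $C_0$ with the following property. If a class of $[0,1]$-valued functions has fat-shattering dimension at most $v$ at scale $c_0$, where $v\ge1$, then on any set of at most $N$ points it has a $\frac1{12}$-cover $\G$ with
\[
\log|\G|\le C_0\,v\log^2(2+N/v).
\]
\end{lemma}

\section{Background and Related Work}

\textbf{Gibbs Algorithm and Symmetrized KL Divergence:} The Gibbs algorithm is the exponential mechanism of \cite{MT07}. Its generalization error is identified with an average KL divergence between neighboring datasets in \cite{WLF16}, and with several symmetrized information measures, including a replace-one divergence, in \cite{Aminian22}. The conditional, two-level form of the argument appears in \cite[Theorems 2 and 4]{Bu23}. Theorem~\ref{thm:skl} is a replace-one version of that argument, and we prove it directly. With a single level, it reduces to the familiar stability of the exponential mechanism.

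\textbf{Stable and Private Prediction:} The algorithm of \cite{DF20} builds a cover from a random subsample and selects from it with the exponential mechanism. Related covers are used in \cite{ABM19,HKLM22}. Each level of our algorithm borrows this step, and our first lower bound extends the binary bound of \cite{DF20}. Private prediction is introduced in \cite{DF18}, together with the reduction from stability that we use in Section~\ref{sec:private}. Strongly convex regularization gives stable learners for particular classes, such as balls in a kernel space \cite{BE02}. Trade-offs between stability and accuracy are studied for convex optimization in \cite{CJY18} and for specific estimation problems in \cite{CLB26}.

\textbf{Other Multiscale Methods:} Exponential weights on a hierarchy of nets are used for sequential prediction in \cite{CL99,CGGG17}, and multilevel Gibbs posteriors are studied in \cite{AA20}. These hierarchies are fixed in advance. A learnable class need not have a finite uniform net on $\X$, as the example of thresholds shows, so our hierarchy must be built from the data without losing stability. Shrinking the feasible region in phases also resembles the localization used for private convex optimization in \cite{FKT20}. Our construction needs no convexity.

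\section{Stability of the Multiscale Gibbs Algorithm}

\subsection{Problem Formulation}

Each sample $z$ involves a nonempty set $X(z)\subseteq\X$ of at most $r$ inputs. The loss $\ell(h,z)\in[0,1]$ is defined for all $h:\X\to[0,1]$ and is Lipschitz:
\begin{equation}\label{eq:lip}
|\ell(h,z)-\ell(g,z)|\le\|h-g\|_z\triangleq\max_{x\in X(z)}|h(x)-g(x)|.
\end{equation}
Ordinary regression has $z=(x,y)$ and $r=1$, and the absolute loss is $|h(x)-y|$ with $y\in[0,1]$. Larger $r$ covers vector-valued predictions, as well as representation learning in which one sample is an entire task.

For a dataset $S=(z_1,\dots,z_n)$ and a distribution $P_Z$, the empirical and population risks are
\[
L_E(h,S)\triangleq\frac1n\sum_{i=1}^n\ell(h,z_i),\qquad
L_P(h)\triangleq\E_{P_Z}[\ell(h,Z)].
\]
An algorithm maps $S$ to a random function $h_S:\X\to[0,1]$, which need not lie in $\F$. Two datasets are \emph{neighbors} if they differ in one position. The algorithm is \emph{$\beta$-uniformly stable} if, for all neighbors $S,S'$ and all $z$,
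\begin{equation}\label{eq:stab}
\big|\E[\ell(h_S,z)]-\E[\ell(h_{S'},z)]\big|\le\beta .
\end{equation}
For $\alpha,\beta\in(0,1]$, let $n(\alpha,\beta)$ be the least $n$ for which some $\beta$-uniformly stable algorithm satisfies
\begin{equation}
\E[L_P(h_S)]-\inf_{f\in\F}L_P(f)\le\alpha
\end{equation}
for every $P_Z$, where $S\sim P_Z^{\otimes n}$. In particular, $n(\alpha,1)$ is the sample complexity without a stability constraint. Statements about population risks are made under the usual measurability conventions, which hold automatically on a countable sample space.

\subsection{The Multiscale Gibbs Algorithm}

Let $\delta_k\triangleq2^{-k}$. A \emph{tube} of level $k$ is a function $u:\X\to[0,1-\delta_k]$, which represents the intervals $[u(x),u(x)+\delta_k]$. We write $\Pi_uf$ for the pointwise projection of $f$ onto these intervals, and $\F_u\triangleq\{\Pi_uf:f\in\F\}$. The \emph{empirical risk of the tube} is
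\begin{equation}\label{eq:tuberisk}
L_k(u,S)\triangleq\inf_{f\in\F_u}L_E(f,S).
\end{equation}
Given a tube $u$ of level $k-1$ and a function $w$, define
\begin{equation}\label{eq:child}
u\oplus w\triangleq\min\big\{\max\{w-\delta_k/2,\ u\},\ u+\delta_k\big\}
\end{equation}
pointwise. This is the level-$k$ tube inside $u$ whose center is closest to $w$.

The parameters of the algorithm are a depth $K$ and positive integers $s_1,\dots,s_K$, and its inverse temperatures are $\gamma_k\triangleq s_k/\delta_k$. It starts from $U_0=0$ and performs the following steps for $k=1,\dots,K$.
\begin{enumerate}
\item Draw a list $T_k$ of $s_k$ independent uniform indices from $[n]$.
\item Let the dictionary $\G_k$ be a smallest $(\delta_k/6)$-cover of $\F_{U_{k-1}}$ on $\bigcup_{i\in T_k}X(z_i)$. Ties are broken by a fixed rule that sees only $k$, $U_{k-1}$ and this set of inputs.
\item Draw $W_k\in\G_k$ from the Gibbs distribution
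\begin{equation}\label{eq:gibbs}
P_{W_k|U_{k-1},\G_k,S}(w)\propto e^{-\gamma_kL_k(U_{k-1}\oplus w,\,S)},
\end{equation}
and set $U_k=U_{k-1}\oplus W_k$.
\end{enumerate}
The output is the center of the last tube, $h_S=U_K+\delta_K/2$. In the language of \cite{Bu23}, $U_{k-1}$ acts as a meta parameter, and $W_k$ is the specific parameter learned given it.

\subsection{Characterization of the Conditional Divergence}

Our first theorem gives the symmetrized KL divergence at one level exactly, conditioned on the coarser tube and the dictionary. Appendix~\ref{app:skl} contains the proof.

\begin{theorem}\label{thm:skl}
Fix $U_{k-1}=u$ and a dictionary $\G_k$. Let $P$ and $P'$ be the distributions \eqref{eq:gibbs} for neighbors $S$ and $S'$, and define the residual
\begin{align*}
R(w)\triangleq{}&L_k(u\oplus w,S')-L_k(u\oplus w,S)\\
&-\big(L_E(u+\delta_k,S')-L_E(u+\delta_k,S)\big).
\end{align*}
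Then $|R(w)|\le2\delta_k/n$ for all $w$, and
\begin{equation}\label{eq:identity}
\SKL(P\|P')=\gamma_k\big(\E_P[R]-\E_{P'}[R]\big).
\end{equation}
Consequently, $\TV(P,P')\le\gamma_k\delta_k/n$.
\end{theorem}

Replacing a sample can move the energy by $1/n$, but only a residual of order $\delta_k/n$ survives in \eqref{eq:identity}. A second factor $\delta_k$ comes from the tubes, since two runs that first separate at level $k$ end inside the same tube of width $2\delta_k$.

To state the combined effect, let $N_k(s)$ be the largest size of a smallest $(\delta_k/6)$-cover of $\F_u$, over all tubes $u$ of level $k-1$ and all sets of at most $2rs$ inputs. Put $H_k(s)\triangleq1+\log N_k(s)$. The next result is proved in Appendix~\ref{app:trade}.

\begin{theorem}\label{thm:trade}
The multiscale Gibbs algorithm has the following properties.
\begin{enumerate}
\item For all neighbors $S,S'$, the outputs can be coupled so that
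\begin{equation}\label{eq:supstab}
\E\Big[\sup_{x\in\X}|h_S(x)-h_{S'}(x)|\Big]\le\frac4n\sum_{k=1}^K\delta_ks_k .
\end{equation}
\item For every dataset $S$,
\begin{align}\label{eq:aerm}
&\E[L_E(h_S,S)]-\inf_{f\in\F}L_E(f,S)\nn\\
&\qquad\le\frac{\delta_K}2+10\sum_{k=1}^K\frac{\delta_kH_k(s_k)}{s_k}.
\end{align}
\end{enumerate}
If $|f-g|\le\delta_k/2$ on $\X$ for all $f,g\in\F$, then level $k$ may use $s_k=0$ and a one-element dictionary, and it is omitted from both sums.
\end{theorem}

By \eqref{eq:lip}, the bound \eqref{eq:supstab} implies \eqref{eq:stab}. If the loss is convex in $h$, then Jensen's inequality shows that the deterministic predictor $\bar h_S\triangleq\E[h_S|S]$ also satisfies both bounds.

\begin{remark}[Relation to chaining]
Suppose that $H_k(s)\le H_k$ for all $s$, and take $s_k$ proportional to $\sqrt{H_k}$. Up to rounding, the product of the two sums in Theorem~\ref{thm:trade} is $40\big(\sum_k\delta_k\sqrt{H_k/n}\big)^2$. So the product of stability and optimization error is governed by the square of Dudley's entropy sum.
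\end{remark}

\begin{remark}[Choice of energy]
The energy \eqref{eq:tuberisk} minimizes over the whole clipped class. In a jointly trained Gibbs algorithm, it would instead be a free energy over the finer dictionaries, and the coarse choices would depend on the large subsamples used at fine levels. Definition \eqref{eq:tuberisk} removes this dependence.
\end{remark}

\section{Distribution-free Sample Complexity}

\subsection{Upper and Lower Bounds}

Combining Theorem~\ref{thm:trade} with Lemma~\ref{lem:RV} yields our main upper bound. See Appendix~\ref{app:upper} for the choice of parameters.

\begin{theorem}\label{thm:upper}
For every class $\F$, every loss satisfying \eqref{eq:lip}, and all $\alpha,\beta\in(0,1]$,
\begin{equation*}
n(\alpha,\beta)\le\Big\lceil C\,\Gamma(c\alpha)\Big(\frac1{\alpha^2}+\frac1{\alpha\beta}\Big)\log^4\frac{2r}{\alpha}\Big\rceil .
\end{equation*}
The multiscale Gibbs algorithm attains this bound, with the left side of \eqref{eq:supstab} at most $\beta$.
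\end{theorem}

Both terms are needed for each individual class, even by randomized algorithms that predict outside $\F$. We prove this in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Under the absolute loss, for every class $\F$ and all $\alpha,\beta\in(0,1]$,
\begin{equation*}
n(\alpha,\beta)\ge\max\Big\{\frac{\Gamma(2\alpha)}{2\alpha\beta},\ \frac{c\,\Gamma(24\alpha)}{\alpha^2\Lambda^2}\Big\},
\end{equation*}
where $\Lambda\triangleq\log\big((2+\fat(\alpha))/\alpha\big)$. If $\F$ is convex, then $\Lambda$ can be replaced by $1$.
\end{theorem}

\begin{remark}[Price of stability]
The second term applies to all algorithms. Thus, up to logarithmic factors and a constant rescaling of $\alpha$,
\[
n(\alpha,\beta)\approx n(\alpha,1)\,(1+\alpha/\beta),
\]
whereas subsampling gives $n(\alpha,1)/\beta$. At $\beta=\alpha$, the risk guarantee that follows from stability and the empirical bound \eqref{eq:aerm} is therefore nearly minimax optimal.
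\end{remark}

For polynomial growth, most or all of the logarithms disappear. The calculation is in Appendix~\ref{app:poly}.

\begin{corollary}\label{cor:poly}
Consider the absolute loss and a class with $\fat(\delta)=\Theta(\delta^{-p})$ as $\delta\to0$. For $\beta\le\alpha$ and $\alpha\to0$, with constants depending on $\F$:
\begin{enumerate}
\item if $p>2$, then $n(\alpha,\beta)=\Theta(\alpha^{1-p}/\beta)$;
\item if $p\le2$, then $n(\alpha,\beta)$ is $\Omega(1/(\alpha\beta))$ and $\mathcal O(\log^q(1/\alpha)/(\alpha\beta))$, with $q=2$ for $p<2$ and $q=4$ for $p=2$;
\item if $p<2$ and $\F$ has $\delta$-covers on all of $\X$ of log-size $\mathcal O(\delta^{-p})$, then $n(\alpha,\beta)=\Theta(1/(\alpha\beta))$.
\end{enumerate}
\end{corollary}

\subsection{Example: Convex Hulls of VC Classes}

Let $\F$ be the convex hull of a $\{0,1\}$-valued class of VC dimension $d$. This is the class of weighted votes used in boosting. When the base class contains thresholds, $\F$ has no finite uniform net at small scales and is not learnable online.

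If $v$ points are $\delta$-shattered, then the Rademacher average of $\F$ on them is at least $\delta$. This average equals that of the base class, which is at most $C\sqrt{d/v}$ \cite[Section 8.3]{V18}. Hence $\fat(\delta)\le Cd/\delta^2$. Also $\fat(1/2)\ge d$, so $d/4\le\Gamma(\alpha)\le Cd$ for $\alpha\le1/2$. For every Lipschitz loss with $r=1$, Theorem~\ref{thm:upper} gives
\begin{equation}
n(\alpha,\beta)=\mathcal O\Big(\Big(\frac d{\alpha^2}+\frac d{\alpha\beta}\Big)\log^4\frac2\alpha\Big).
\end{equation}
So the whole convex hull can be learned stably at nearly the cost that \cite{DF20} establishes for the base class. Subsampling gives $d/(\alpha^2\beta)$.

\section{Sample Complexity of Private Prediction}\label{sec:private}

Let $r=1$. A prediction algorithm receives $S$ and a query $x$, and returns a random value in $[0,1]$. It is \emph{$\varepsilon$-private} \cite{DF18} if, for each $x$, passing to a neighboring dataset multiplies the probability of any set of outputs by at most $e^\varepsilon$. Let $n_{\mathrm{priv}}(\alpha,\varepsilon)$ be the least sample size at which such an algorithm has expected excess risk at most $\alpha$ under every distribution. Adding Laplace noise to $\bar h_S(x)$ gives the upper bound below; both bounds are proved in Appendix~\ref{app:priv}.

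\begin{theorem}\label{thm:priv}
Let $\alpha,\varepsilon\in(0,1]$. For every class and every convex loss satisfying \eqref{eq:lip},
\[
n_{\mathrm{priv}}(\alpha,\varepsilon)\le\Big\lceil\frac{C\,\Gamma(c\alpha)}{\alpha^2\varepsilon}\log^4\frac2\alpha\Big\rceil .
\]
Under the absolute loss, $n_{\mathrm{priv}}(\alpha,\varepsilon)\ge c\,\fat(24\alpha)/(\varepsilon\Lambda^2)$, with $\Lambda$ as in Theorem~\ref{thm:lower}. In particular, if $\fat(\delta)=\Theta(\delta^{-p})$ with $p\ge2$, then $n_{\mathrm{priv}}(\alpha,\varepsilon)$ for this loss is $\alpha^{-p}/\varepsilon$ up to powers of $\log(1/\alpha)$. It is $\Theta(\alpha^{-p}/\varepsilon)$ when $p>2$ and $\F$ is convex.
\end{theorem}

\begin{remark}
Averaging learners trained on disjoint subsamples \cite{DF18} multiplies the non-private sample size by $1/(\alpha\varepsilon)$. For the absolute loss, Theorem~\ref{thm:priv} reduces this factor to nearly $1/\varepsilon$. We do not claim that the private bound is optimal for $p<2$.
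\end{remark}

\section{Conclusion and Future Works}

We have determined the sample complexity of uniformly stable regression under the absolute loss for every class, up to logarithmic factors, with an upper bound that holds for all Lipschitz losses. The gain over a single Gibbs step comes from conditioning: each level is charged only for the part of the loss that the coarser levels leave undetermined.

Our algorithm predicts outside $\F$ and is not computationally efficient in general. Efficient versions for specific classes, the remaining logarithmic factors for $p\le2$, and the optimal cost of private prediction for $p<2$ are left for further study.

\appendix

\subsection{Proof of Theorem~\ref{thm:skl}}\label{app:skl}

Suppose that $S'$ replaces $z$ by $z'$, and put
\[
b\triangleq L_E(u+\delta_k,S')-L_E(u+\delta_k,S).
\]
The tube $u$ has width $2\delta_k$ and center $u+\delta_k$. Every $f\in\F_{u\oplus w}$ lies in this tube, so it is within $\delta_k$ of the center everywhere. Applying \eqref{eq:lip} at $z$ and at $z'$ gives
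\[
\big|L_E(f,S')-L_E(f,S)-b\big|\le2\delta_k/n .
\]
The set $\F_{u\oplus w}$ is the same for both datasets. Taking infima over it shows that $|R(w)|\le2\delta_k/n$.

Let $V$ and $V'$ be the partition functions of $P$ and $P'$. Then
\[
\log\frac{P(w)}{P'(w)}=\gamma_kR(w)+\gamma_kb+\log\frac{V'}V .
\]
The symmetrized divergence is the expectation of this expression under $P$ minus its expectation under $P'$. The last two terms do not depend on $w$, so they cancel, which proves \eqref{eq:identity}. Finally, \eqref{eq:pinsker}, \eqref{eq:identity} and the bound on $R$ give
\[
4\,\TV(P,P')^2\le\SKL(P\|P')\le\frac{4\gamma_k\delta_k}n\,\TV(P,P').
\]
Hence $\TV(P,P')\le\gamma_k\delta_k/n$.

\subsection{Proof of Theorem~\ref{thm:trade}}\label{app:trade}

\emph{Part 1).} Let $S$ and $S'$ differ in position $i$, and use the same lists $T_k$ in both runs. Whenever the tubes $U_{k-1}$ and the dictionaries agree, draw the two copies of $W_k$ from a maximal coupling. Otherwise, draw them independently.

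Condition on a history in which the tubes agree through level $k-1$. The event $i\in T_k$ has probability at most $s_k/n$. Outside this event the dictionaries agree, and by Theorem~\ref{thm:skl} the two draws differ with probability at most $\gamma_k\delta_k/n=s_k/n$. Thus the tubes first differ at level $k$ with probability at most $2s_k/n$.

In that case, both outputs lie in the common tube of level $k-1$, because the tubes are nested. They then differ by at most $2\delta_k$ at every $x\in\X$. Summing over $k$ proves \eqref{eq:supstab}.

\emph{Part 2).} We first show that the dictionary approximates a fixed function on most of the dataset. The proof is the classical double-sample argument \cite{AB99}.

\begin{lemma}\label{lem:dict}
Fix $S$, a tube $U_{k-1}=u$, and $f\in\F_u$. Let
\[
e(w)\triangleq\frac1n\big|\{i:\|w-f\|_{z_i}>\delta_k/2\}\big|.
\]
Then $\E_{T_k}\big[\min_{w\in\G_k}e(w)\big]\le9H_k(s_k)/s_k$.
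\end{lemma}

\begin{IEEEproof}
Write $s=s_k$, $T=T_k$, $N=N_k(s)$ and $\rho=\delta_k/6$. Let $A_t$ be the event that some $w\in\F_u$ satisfies $e(w)>t$ and $\|w-f\|_{z_i}\le\rho$ for all $i\in T$. Since $\G_k$ is a $\rho$-cover, $\min_{w\in\G_k}e(w)>t$ implies $A_t$.

Let $t\ge8/s$, and let $T'$ be an independent copy of $T$. On $A_t$, fix a witness $w$. The number of entries $i$ of $T'$ with $\|w-f\|_{z_i}>3\rho$ is binomial with mean $se(w)>st\ge8$. By Chebyshev's inequality, it is at least $st/2$ with probability at least $1/2$. Hence $\Pr(A_t)\le2\Pr(B_t)$, where $B_t$ is the event that some $w\in\F_u$ is within $\rho$ of $f$ at all entries of $T$, and farther than $3\rho$ at $st/2$ or more entries of $T'$.

Now swap the $j$-th entries of $T$ and $T'$ with probability $1/2$, independently over $j\in[s]$. This preserves their joint law. Condition on the lists before the swaps, and fix a $\rho$-cover of $\F_u$ on their at most $2rs$ inputs, of size at most $N$. For an element $\tilde w$ of this cover, mark the entries $i$ with $\|\tilde w-f\|_{z_i}>2\rho$. If $B_t$ holds after the swaps, then some $\tilde w$ has at least $st/2$ marked entries, all of which lie in $T'$. For fixed $\tilde w$, this has probability at most $2^{-st/2}$. Therefore
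\[
\Pr(A_t)\le2N\,2^{-st/2},\qquad t\ge8/s .
\]
With $t_0=(8+2\log_2N)/s$, integration gives
\begin{align*}
\E\Big[\min_{w\in\G_k}e(w)\Big]&\le t_0+\int_{t_0}^\infty2N\,2^{-st/2}\,\mathrm dt\\
&=t_0+\frac1{4s\log2}\le\frac{9(1+\log N)}s .
\end{align*}
\end{IEEEproof}

Fix $U_{k-1}=u$ and $f=\Pi_uf_0$ with $f_0\in\F$. Since the intervals are nested,
\[
\Pi_{u\oplus w}f=\Pi_{u\oplus w}f_0\in\F_{u\oplus w}.
\]
We compare this function with $f$. At a point where $|w-f|\le\delta_k/2$, the inequalities $u\le f\le u+2\delta_k$ and \eqref{eq:child} give
\begin{align*}
u\oplus w&\le\max\{w-\delta_k/2,\ u\}\le f,\\
u\oplus w&\ge\min\{w-\delta_k/2,\ u+\delta_k\}\ge f-\delta_k .
\end{align*}
So the projection leaves $f$ unchanged there. At any other point it moves $f$ by at most $\delta_k$, because it projects from an interval of length $2\delta_k$ onto a subinterval of length $\delta_k$. By \eqref{eq:lip},
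\begin{equation}\label{eq:step}
L_k(u\oplus w,S)\le L_E(f,S)+\delta_k\,e(w).
\end{equation}

Since $\log|\G_k|\le H_k(s_k)$ and $\gamma_k=s_k/\delta_k$, we obtain from \eqref{eq:gibbsacc}, \eqref{eq:step} and Lemma~\ref{lem:dict} that
\[
\E[L_k(U_k,S)\,|\,U_{k-1}=u]\le L_E(f,S)+\frac{10\,\delta_kH_k(s_k)}{s_k}.
\]
The infimum of $L_E(f,S)$ over $f\in\F_u$ is $L_{k-1}(u,S)$. We take this infimum, average over $U_{k-1}$, and sum over $k$. The bound \eqref{eq:aerm} follows, because $L_0(U_0,S)=\inf_{f\in\F}L_E(f,S)$ and $L_E(h_S,S)\le L_K(U_K,S)+\delta_K/2$.

For the last assertion, a level with $s_k=0$ does not use the data, so the two runs cannot first separate there. Moreover, $e(w)=0$ for all $w\in\F_u$, and \eqref{eq:step} shows that this level does not increase the risk of the tube.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We begin by bounding $H_k$. A set that is $\delta$-shattered by $\F_u$ is also $\delta$-shattered by $\F$, with the same $t_j$. Indeed, both $t_j\pm\delta$ must lie in the interval of the tube at $x_j$. So $\Pi_uf(x_j)\ge t_j+\delta$ implies $f(x_j)\ge t_j+\delta$, and likewise on the other side.

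Put $v_k\triangleq\fat(2c_0\delta_k)$. For a tube $u$ of level $k-1$, the rescaled class $\{(f-u)/(2\delta_k):f\in\F_u\}$ takes values in $[0,1]$ and has dimension at most $v_k$ at scale $c_0$. Its $\frac1{12}$-covers correspond to the $(\delta_k/6)$-covers of $\F_u$. If $v_k\ge1$, Lemma~\ref{lem:RV} therefore gives
\begin{equation}\label{eq:Hk}
H_k(s)\le C_1v_k\log^2(2+2rs/v_k)
\end{equation}
for an absolute constant $C_1$. If $v_k=0$, then any two members of $\F$ differ by less than $4c_0\delta_k\le\delta_k/2$ everywhere, and we may use $s_k=0$.

Take $K=\lceil\log_2(2/\alpha)\rceil$, so that $\alpha/4<\delta_K\le\alpha/2$. Choose positive $\alpha_1,\dots,\alpha_K$ with sum at most $\alpha/4$, and let $M_k\triangleq\delta_k/\alpha_k\ge1$. For an absolute constant $A\ge3$, set
\[
s_k=\big\lceil A\,v_kM_k\log^2(2rM_k)\big\rceil .
\]
Suppose that $v_k\ge1$, and write $y=2rM_k\ge2$. The ceiling at most doubles its argument, and $\log^2y\le y$, so $2+2rs_k/v_k\le4Ay^2$. By \eqref{eq:Hk},
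\[
\frac{10\,\delta_kH_k(s_k)}{s_k}\le\frac{10\,C_1\big(2+\log_2(4A)\big)^2}{A}\,\alpha_k\le\alpha_k
\]
once $A$ is large enough. Thus the right side of \eqref{eq:aerm} is at most $\alpha/2$. The right side of \eqref{eq:supstab} is at most $B/n$, where
\begin{equation}\label{eq:B}
B\triangleq8A\sum_{k=1}^K\frac{\delta_k^2v_k}{\alpha_k}\log^2\frac{2r\delta_k}{\alpha_k}.
\end{equation}

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. As in \cite{BE02},
\begin{align*}
&\E[L_P(h_S)-L_E(h_S,S)]\\
&\quad=\frac1n\sum_{i=1}^n\E\big[\ell(h_{S^{(i)}},z_i)-\ell(h_S,z_i)\big]\le\frac Bn .
\end{align*}
Also $\E[\inf_fL_E(f,S)]\le\inf_fL_P(f)$. Hence the algorithm is $\beta$-uniformly stable and has excess risk at most $\alpha$ whenever
\begin{equation}\label{eq:nB}
n\ge B\,\max\{2/\alpha,\ 1/\beta\}.
\end{equation}

Finally, take $\alpha_k=\alpha/(4K)$. Since $2c_0\delta_k\ge c_0\alpha/2$, we have $\delta_k^2v_k\le\Gamma(c_0\alpha/2)/(4c_0^2)$. Therefore
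\[
B\le\frac{C\,\Gamma(c\alpha)K^2}\alpha\log^2\frac{4rK}\alpha\le\frac{C\,\Gamma(c\alpha)}\alpha\log^4\frac{2r}\alpha ,
\]
and \eqref{eq:nB} gives the theorem.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{First term.} Let $\delta\ge2\alpha$ and $v=\fat(\delta)\ge1$, and take $x_j,t_j,f_\sigma$ as in \eqref{eq:shatter}. Put $\theta=2\alpha/\delta\le1$. Under $P_\sigma$, the input is uniform on $x_1,\dots,x_v$, and the label at $x_j$ is $1$ with probability $(1+\theta\sigma_j)/2$ and $0$ otherwise. For every $h:\X\to[0,1]$,
\[
L_P(h)-L_P(f_\sigma)=\frac\theta v\sum_{j=1}^v\sigma_j\big(f_\sigma(x_j)-h(x_j)\big).
\]
Draw $\sigma$ uniformly. Then $\E[\sigma_jf_\sigma(x_j)]\ge\delta$ by \eqref{eq:shatter}.

If two sign vectors differ only in coordinate $j$, their datasets can be coupled to differ in $n\theta/v$ positions on average. The loss at $z=(x_j,0)$ is $h(x_j)$. Applying \eqref{eq:stab} once for each differing position shows that the two expectations of $h_S(x_j)$ differ by at most $\beta n\theta/v$. Hence $\E[\sigma_jh_S(x_j)]\le\beta n\theta/(2v)$, and
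\[
\alpha\ge\theta\delta-\frac{\beta n\theta^2}{2v}=2\alpha-\frac{2\beta n\alpha^2}{\delta^2v}.
\]
This gives $n\ge\delta^2v/(2\alpha\beta)$. Taking the supremum over $\delta$ proves the first bound.

\emph{Second term.} We need functions that take nearly prescribed values, and obtain them by the counting argument of \cite{ABCH97}.

\begin{lemma}\label{lem:box}
Let $\delta\ge2\alpha$ and $v=\fat(\delta)\ge1$. There are $m\ge cv/\Lambda^2$ distinct points $x_j$, and values $a_j,b_j\in[0,1]$ with $b_j-a_j\ge\delta$, such that every vector in $\prod_{j=1}^m\{a_j,b_j\}$ is matched within $\alpha$ on these points by some $f\in\F$. If $\F$ is convex, one can take $m=v$.
\end{lemma}

\begin{IEEEproof}
Round the vectors $(f_\sigma(x_j))_{j\le v}$ to a grid of $M=\lceil1/\alpha\rceil$ values, with error at most $\alpha$. This gives $2^v$ vectors, any two of which differ by at least $2\delta-2\alpha\ge\delta$ in some coordinate.

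A \emph{box} of a nonempty subfamily $\mathcal E$ consists of a set $J\subseteq[v]$ and grid values $(a_j,b_j)_{j\in J}$, with $b_j-a_j\ge\delta$, such that the projection of $\mathcal E$ on $J$ contains $\prod_{j\in J}\{a_j,b_j\}$. Let $\nu(\mathcal E)$ count the boxes, including the one with $J=\emptyset$, and put $Q=3vM^2$. We claim that $|\mathcal E|\ge Q^i$ implies $\nu(\mathcal E)\ge2^i$.

The case $i=0$ is immediate. For $i\ge1$, form at least $|\mathcal E|/3$ disjoint pairs. Assign to each pair a triple $(j,a,b)$, consisting of a coordinate where it differs by at least $\delta$ and its two values $a<b$ there. Some triple is assigned to at least $Q^{i-1}$ pairs. So the subfamilies $\mathcal E_a$ and $\mathcal E_b$ with $j$-th coordinate $a$ and $b$ each have at least $Q^{i-1}$ members. Their boxes avoid $j$ and are boxes of $\mathcal E$. Each box common to both extends by $(j,a,b)$ to a further box of $\mathcal E$. Thus $\nu(\mathcal E)\ge\nu(\mathcal E_a)+\nu(\mathcal E_b)\ge2^i$.

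Let $m\ge1$ be the largest $|J|$ among the boxes of the full family, and let $\lambda=\log_2Q\le C\Lambda$. There are at most $(1+vM^2)^m\le Q^m$ boxes, so $m\lambda\ge\lfloor v/\lambda\rfloor$. Together with $m\ge1$, this gives $m\ge v/(2\lambda^2)$.

For convex $\F$, take $a_j=t_j-\delta$ and $b_j=t_j+\delta$. Suppose that a corner $y$ were outside the convex hull of the vectors $f_\sigma$. Then some $\xi\in\mathbb R^v$ would satisfy $\langle\xi,y-t\rangle>\langle\xi,f_\sigma-t\rangle$ for all $\sigma$. For $\sigma=\operatorname{sign}\xi$, the right side is at least $\delta\|\xi\|_1$, while the left side is at most $\delta\|\xi\|_1$. This is a contradiction.
\end{IEEEproof}

Take the points of Lemma~\ref{lem:box} and $\theta\in(0,1]$. For $\sigma\in\{\pm1\}^m$, let the input be uniform on these points, and let the label at $x_j$ be $b_j$ with probability $(1+\theta\sigma_j)/2$ and $a_j$ otherwise. Write $y_j^\sigma$ for the more likely label. A prediction $\hat y$ at $x_j$ has conditional risk at least
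\[
\tfrac12(1-\theta)(b_j-a_j)+\theta\,|\hat y-y_j^\sigma| .
\]
Some $f\in\F$ has conditional risk at most $\frac12(1-\theta)(b_j-a_j)+\alpha$ at every $x_j$.

Suppose that, for all $\sigma$ and $j$, flipping $\sigma_j$ changes the law of the prediction at $x_j$ by at most $1/2$ in total variation. Since $|\hat y-a_j|+|\hat y-b_j|\ge\delta$, the two expectations of $|\hat y-y_j^\sigma|$ then sum to at least $\delta/2$. Averaging over $\sigma$, the excess risk is at least
\begin{equation}\label{eq:assouad}
\theta\delta/4-\alpha .
\end{equation}

Now let $\delta\ge24\alpha$ and $\theta=12\alpha/\delta\le1/2$. The KL divergence between the two laws of the dataset is
\[
\frac nm\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{4n\theta^2}m .
\]
If $n\le m/(8\theta^2)$, then Pinsker's inequality gives total variation at most $1/2$, and \eqref{eq:assouad} equals $2\alpha$. So excess risk at most $\alpha$ requires $n>m\delta^2/(1152\,\alpha^2)$. Lemma~\ref{lem:box} and the supremum over $\delta$ give the second bound.

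\subsection{Proof of Corollary~\ref{cor:poly}}\label{app:poly}

The lower bounds are the first term of Theorem~\ref{thm:lower}, and the upper bound for $p=2$ is Theorem~\ref{thm:upper}. In the other cases, $v_k=\mathcal O(\delta_k^{-p})$, and we choose different budgets $\alpha_k$ in \eqref{eq:B}. Both choices below sum to at most $\alpha/4$.

For $p>2$, put $j=K-k+1$ and $\alpha_k=\alpha/(8j^2)$. Then $\delta_k=\Theta(2^j\alpha)$ and $\log(2\delta_k/\alpha_k)=\mathcal O(j)$, so
\[
B=\mathcal O\Big(\alpha^{1-p}\sum_{j\ge1}j^4\,2^{-j(p-2)}\Big)=\mathcal O(\alpha^{1-p}).
\]
For $p<2$, put $\alpha_k=\alpha/(8k^2)$. Then $\delta_k/\alpha_k\le9/\alpha$, so
\[
B=\mathcal O\Big(\frac{\log^2(18/\alpha)}\alpha\sum_{k\ge1}k^2\,2^{-k(2-p)}\Big),
\]
and the series converges. In both cases, \eqref{eq:nB} gives the claim.

Under the assumption of part 3), we have $H_k(s)\le A'\delta_k^{-p}$ for all $s$ and some $A'\ge1$, since projection does not increase distances. Keep $\alpha_k=\alpha/(8k^2)$, and take $s_k=\lceil10A'\delta_k^{1-p}/\alpha_k\rceil$. The right side of \eqref{eq:aerm} is again at most $\alpha/2$, and $\sum_k\delta_ks_k=\mathcal O(1/\alpha)$. So \eqref{eq:nB} applies with $B=\mathcal O(1/\alpha)$.

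\subsection{Proof of Theorem~\ref{thm:priv}}\label{app:priv}

Apply Theorem~\ref{thm:upper} with accuracy $\alpha/2$ and $\beta=\alpha\varepsilon/2$. By convexity of the loss, $\bar h_S$ has excess risk at most $\alpha/2$. By \eqref{eq:supstab}, $|\bar h_S(x)-\bar h_{S'}(x)|\le\beta$ for all $x$ and all neighbors $S,S'$.

Return $\bar h_S(x)+\zeta$ projected onto $[0,1]$, where $\zeta$ has density proportional to $e^{-\varepsilon|\zeta|/\beta}$. A shift by at most $\beta$ changes this density by a factor of at most $e^\varepsilon$, so the prediction is $\varepsilon$-private. The noise adds at most $\E|\zeta|=\alpha/2$ to the risk. This proves the upper bound. For $p>2$, the parameters of Appendix~\ref{app:poly} give $\mathcal O(\alpha^{-p}/\varepsilon)$ instead.

For the lower bound, assume $\fat(24\alpha)\ge1$, and use the distributions leading to \eqref{eq:assouad} with $\delta=24\alpha$ and $\theta=1$. Flipping $\sigma_j$ changes $n/m$ samples on average. Each change moves the law of an $\varepsilon$-private prediction by at most $1-e^{-\varepsilon}\le\varepsilon$ in total variation. If $n\le m/(2\varepsilon)$, then the total variation is at most $1/2$, and \eqref{eq:assouad} gives excess risk at least $5\alpha$. Hence $n_{\mathrm{priv}}(\alpha,\varepsilon)>m/(2\varepsilon)$, and Lemma~\ref{lem:box} gives the stated bound.

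\end{document}
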